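# Mode Coverage in Planned Test-Time Scaling from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing an inference budget among complementary reasoning modes can outperform resampling the mode that is best on average. Wu et al. (2026) prove this in a latent-category model. The pass@1-optimal policy collapses onto one mode, whereas the pass@$k$-optimal allocation diversifies beyond an explicit budget and has a strictly better error exponent. We give a shorter proof of the full result, with the same assumptions, threshold and rate bound. One two-sided inequality, evaluated at three allocations, supplies every estimate. For the rate, we spend one extra attempt on rounding, so that neither mode falls short of its intended share. This removes the correction factor, case distinction and budget restriction of the original argument, and gives the finite-budget bound $\epsilon^{\mathrm{ptts}}_{k+1}\le\mu^k$ for every $k\ge1$.

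## 1 Introduction

Repeated sampling gives a model $k$ attempts at a problem and succeeds if any of them is correct (Brown et al., 2024). When all attempts use the same reasoning mode, the remaining error is eventually governed by the problems that this mode handles worst. Planned Test-Time Scaling (PTTS; Wu et al., 2026) addresses this with a planner that assigns different modes to different attempts.

The main theoretical result of Wu et al. consists of Propositions 1–3 in their Appendix A. These establish **mode collapse** under pass@1 optimization, an explicit **diversification threshold** under pass@$k$ optimization, and a **strict separation of error exponents**. Their proof is the only earlier proof of the full result that we know. It is elementary, but it uses separate estimates for the threshold and for the two error rates.

Our contributions are as follows. (1) We derive all of these estimates from one inequality. (2) We replace the rate calculation by a single chain of inequalities, valid for all $k\ge1$ and also when success probabilities equal 0 or 1. Appendix A contains the complete statements and proofs, and relies on no cited result.

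## 2 Related Work

**Mode collapse and planning.** The model and the three propositions are due to Wu et al. (2026). We keep their ideas of testing allocations on two modes and isolating the worst category. We also keep their arguments for collapse and for the weak comparison between the two policies, which are immediate. The error plateau of repeated sampling also appears in Sunkaraneni et al. (2026, Lemma 2).

**Mixed allocations.** Combining randomized solvers is the subject of algorithm portfolios (Gomes and Selman, 2001), and Zhang et al. (2024) optimize the same product-form objective for language models. Jeong (2026, Propositions A.1 and A.2) characterizes when mixing two configurations helps, using finite differences. That paper also obtains a maximin exponent for fractional allocations with positive failure probabilities. To recover the present result from it, one would still need to round to integers, treat zero failure probabilities and estimate the threshold.

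**Rounding.** Scaling proportions to a slightly smaller total and then rounding up is a classical apportionment device, used for experimental designs by Pukelsheim and Rieder (1992). Our rounding step applies this device to two modes.

## 3 Mode Coverage from a Single Inequality

We first describe the inequality (§3.1), and then the steps that it replaces (§3.2).

### 3.1 From Allocations to Two Terms

A problem belongs to a hidden category, and each attempt uses a reasoning mode. The model has three ingredients:

1. *Imperfect policy:* every category remains possible given what the policy observes.
2. *Mode dominance:* one mode $z^*$ has the highest average success rate.
3. *Complementary modes:* $z^*$ has a unique worst category, on which another mode $z^\dagger$ does better.

Let the worst category have probability $w$. Suppose that $z^*$ and $z^\dagger$ fail on it with probabilities $q$ and $qr<q$, and that $z^*$ fails elsewhere with probability at most $\rho<q$. If $n$ attempts use $z^*$ and $m$ use $z^\dagger$, the probability $E(n,m)$ that all of them fail satisfies

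$$
0\;\le\;E(n,m)-w\,q^n(qr)^m\;\le\;(1-w)\rho^n .
$$

This counts the worst category exactly. On every other category, it gives no credit to the attempts with $z^\dagger$.

### 3.2 Why the Proof Is Simpler

Each quantitative claim follows from a choice of $(n,m)$.

| Claim | Argument of Wu et al. | Choice of $(n,m)$ here |
|---|---|---|
| Threshold | An exchange identity, then a lower bound on a signed sum | $(k-1,\,1)$ |
| Repeated-sampling rate and plateau | Termwise bounds, then a separate termwise limit | $(k,\,0)$ |
| PTTS rate | Separate category estimates for $k>1/(1-\alpha)$, a factor $1+\rho^{-1}$, and a second case for $\rho=0$ | $n\ge(1-\alpha)k$ and $m\ge\alpha k$, with $n+m=k+1$ |

**No exchange identity.** Repeated sampling loses $wq^k$ on the worst category alone. Beyond the threshold, a single complementary attempt brings the *total* error below that amount. There is therefore no need to subtract two errors and weigh gains against losses.

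**No rounding correction.** Suppose that a fraction $\alpha$ of the attempts is intended for $z^\dagger$. Rounding its share up within a budget of $k$ takes up to one attempt from $z^*$. The original proof compensates by dividing by $\rho$, which may be zero. Within a budget of $k+1$, both shares can be met, and rounding only lowers the error. The shift by one disappears on taking $k$-th roots.

## 4 Conclusion

The diversification threshold, the plateau and the exponent separation for PTTS all follow from one two-term bound. The shorter proof keeps every stated constant and adds a finite-budget form of the rate bound. As in the original, the result concerns exact optimizers in a stylized model and makes no claim about training dynamics.

## A Proofs of Propositions

Let $\mathcal C$ and $\mathcal Z$ be finite sets of categories and modes. Fix the policy's observation $c'$, and write $\omega(c)=\omega(c\mid c')>0$ for the posterior probability of category $c$. Given $c$, attempts are independent, and an attempt in mode $z$ succeeds with probability $R_{zc}\in[0,1]$. Put $\bar R_z=\sum_c\omega(c)R_{zc}$. The following assumptions hold throughout.

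**Assumption 1 (Mode dominance).** There is a mode $z^*$ with $\bar R_{z^*}>\bar R_z$ for all $z\ne z^*$.

**Assumption 2 (Complementary modes).** There is a category $c^\dagger$ with $R_{z^*c^\dagger}<R_{z^*c}$ for all $c\ne c^\dagger$, and a mode $z^\dagger$ with $R_{z^\dagger c^\dagger}>R_{z^*c^\dagger}$.

**GRPO-RS policy.** This policy chooses a distribution $\pi$ on $\mathcal Z$ that maximizes pass@1, namely $\sum_z\pi(z)\bar R_z$, and draws $k$ modes independently from $\pi$. Its residual error $\epsilon_k^{\mathrm{rs}}$ is the probability that all $k$ attempts fail.

**PTTS-RL policy.** This policy chooses nonnegative integers $(k_z)_{z\in\mathcal Z}$ with sum $k$ that maximize pass@$k$. Its residual error is

$$
\epsilon_k^{\mathrm{ptts}}=\min_{\sum_z k_z=k}\ \sum_c\omega(c)\prod_z(1-R_{zc})^{k_z},
$$

where $0^0=1$.

**Notation.** Set

$$
w=\omega(c^\dagger),\qquad q=1-R_{z^*c^\dagger},\qquad \rho=\max_{c\ne c^\dagger}(1-R_{z^*c}),
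$$

$$
\Delta=R_{z^\dagger c^\dagger}-R_{z^*c^\dagger},\qquad r=\frac{1-R_{z^\dagger c^\dagger}}{q}=\frac{q-\Delta}{q}.
$$

An empty maximum is read as $0$, and $q$ is the $q^\dagger$ of Wu et al. Assumption 2 gives $0<\Delta\le q\le1$, $\;0\le\rho<q$ and $0\le r<1$.

**The inequality.** For integers $n,m\ge0$, the allocation with $n$ attempts on $z^*$ and $m$ on $z^\dagger$ has error

$$
E(n,m)=\sum_c\omega(c)(1-R_{z^*c})^n(1-R_{z^\dagger c})^m .
$$

By definition, $\epsilon^{\mathrm{ptts}}_{n+m}\le E(n,m)$. The $c^\dagger$ term of the sum equals $wq^n(qr)^m$, and every other term lies in $[0,\omega(c)\rho^n]$. Hence

$$
\boxed{\,w\,q^n(qr)^m\;\le\;E(n,m)\;\le\;w\,q^n(qr)^m+(1-w)\rho^n.\,}\tag{1}
$$

**Result 1: Optimizing pass@1 selects one mode.**

**Proposition 1 (Collapse).** *The point mass at $z^*$ is the unique maximizer of pass@1. Thus GRPO-RS uses $z^*$ in every attempt, and*

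$$
\epsilon_k^{\mathrm{rs}}=E(k,0)=\sum_c\omega(c)(1-R_{z^*c})^k .
$$

*Proof.* By Assumption 1, an average of the numbers $\bar R_z$ is at most $\bar R_{z^*}$, with equality exactly when all the weight is on $z^*$. ∎

**Result 2: Optimizing pass@$k$ diversifies beyond an explicit budget.**

**Proposition 2 (Threshold).** *Let*

$$
k^*=2+\left\lfloor\frac{\ln(w\Delta)}{\ln(\rho/q)}\right\rfloor ,
$$

*with $k^*=2$ if $\rho=0$. For every $k\ge k^*$, every optimal allocation gives at least one attempt to a mode other than $z^*$.*

*Proof.* Since $\rho/q<1$ and $0<w\Delta\le1$, the condition $k\ge k^*$ says exactly that $k\ge2$ and $(\rho/q)^{k-1}<w\Delta$. So (1) gives

$$
E(k-1,1)\;\le\;wq^{k-1}(q-\Delta)+\rho^{k-1}\;<\;wq^k\;\le\;E(k,0).
$$

The allocation that uses only $z^*$ is therefore not optimal. ∎

**Result 3: The error exponents are strictly separated.**

**Proposition 3 (Rates).**

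*(i) For all $k\ge1$, $\epsilon_k^{\mathrm{ptts}}\le\epsilon_k^{\mathrm{rs}}$.*

*(ii) For all $k\ge1$, $wq^k\le\epsilon_k^{\mathrm{rs}}\le q^k$, and hence $(\epsilon_k^{\mathrm{rs}})^{1/k}\to q$. The error $\epsilon_k^{\mathrm{rs}}$ tends to $0$ if $R_{z^*c^\dagger}>0$, and to $w>0$ otherwise.*

*(iii) There exists $\alpha\in(0,1)$ with $\rho^{1-\alpha}<q$. For every such $\alpha$, the number $\mu=\max\{qr^\alpha,\rho^{1-\alpha}\}$ satisfies*

$$
\epsilon_{k+1}^{\mathrm{ptts}}\le\mu^k\quad\text{for all }k\ge1,
\qquad\text{and}\qquad
\limsup_{k\to\infty}\,(\epsilon_k^{\mathrm{ptts}})^{1/k}\le\mu<q .
$$

*In particular, the PTTS-RL error vanishes at least exponentially fast, even when the GRPO-RS error has a plateau.*

*Proof.* (i) We have $\epsilon_k^{\mathrm{ptts}}\le E(k,0)=\epsilon_k^{\mathrm{rs}}$.

(ii) At $(k,0)$, inequality (1) gives

$$
wq^k\;\le\;\epsilon_k^{\mathrm{rs}}\;\le\;wq^k+(1-w)\rho^k\;\le\;q^k .
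$$

All three limits follow by squeezing, since $w^{1/k}\to1$, $\rho<1$, and $q=1$ exactly when $R_{z^*c^\dagger}=0$.

(iii) Every sufficiently small $\alpha>0$ qualifies because $\rho<q$. Every qualifying $\alpha$ has $\mu<q$ because $r<1$. Choose an integer $m\in[\alpha k,\alpha k+1]$ and put $n=k+1-m\ge(1-\alpha)k$. As $q$, $qr$ and $\rho$ lie in $[0,1]$, inequality (1) gives

$$
\epsilon_{k+1}^{\mathrm{ptts}}
\;\le\;w\,q^{(1-\alpha)k}(qr)^{\alpha k}+(1-w)\rho^{(1-\alpha)k}
\;=\;w\,(qr^\alpha)^k+(1-w)(\rho^{1-\alpha})^k
\;\le\;\mu^k .
$$

Take $(k+1)$-th roots and let $k\to\infty$. ∎

This proves Propositions 1–3 of Wu et al. in full. For $\rho>0$, their proof also contains the intermediate bound $\epsilon_k^{\mathrm{ptts}}\le(1+\rho^{-1})\mu^k$ for $k>1/(1-\alpha)$. Our bound $\mu^{k-1}$ holds for all $k\ge2$, and it is smaller because $\mu\ge\rho^{1-\alpha}\ge\rho$.

### A.1 Closed-Form Analysis of an Extremal Example

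This example is not needed for the proofs above. It shows that no finer estimate than (1) can give a better rate in terms of $q$, $r$ and $\rho$.

**Instantiation.** Fix $0<\rho<q\le1$ and $0<r<1$. Take two modes and two categories, with posterior weights $w$ and $1-w$. Let the failure probabilities on the two categories be $(q,\rho)$ for $z^*$ and $(qr,1)$ for $z^\dagger$. Assumption 2 holds. Choose $w>0$ small enough that $wq(1-r)<(1-w)(1-\rho)$, which is Assumption 1.

**PTTS-RL in closed form.** Every allocation now has the form $(n,m)$, and the upper bound in (1) is an equality. Write $\mu(\beta)=\max\{qr^\beta,\rho^{1-\beta}\}$. An allocation that gives a fraction $\beta\in[0,1]$ of its $k$ attempts to $z^\dagger$ has error

$$
w(qr^\beta)^k+(1-w)(\rho^{1-\beta})^k\;\ge\;\min\{w,1-w\}\,\mu(\beta)^k .
$$

The function $qr^\beta$ decreases from $q$ to $qr$, while $\rho^{1-\beta}$ increases from $\rho$ to $1$. They therefore cross at a unique $\alpha^*\in(0,1)$. This point minimizes $\mu(\beta)$ and satisfies $\rho^{1-\alpha^*}=qr^{\alpha^*}<q$. Combining the lower bound with Proposition 3(iii) gives

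$$
\lim_{k\to\infty}(\epsilon_k^{\mathrm{ptts}})^{1/k}=\mu(\alpha^*).
$$
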